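# PARALLEL LOWER BOUNDS FOR FINDING THE PERRON PAIR OF A NONNEGATIVE THIRD ORDER TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive third order tensor with entries in $[2^{-L},1]$, the power method finds the Perron root within a factor 2 in $O(L)$ steps. For a matrix, $O(\log L)$ squarings suffice. We prove that the tensor problem can be solved in parallel time $L^\alpha$, with $\alpha<1$, if and only if every Boolean circuit of depth $D$ can be rebuilt with depth $D^\alpha$. Here polylogarithmic factors are ignored and quasi-polynomial size is allowed. Unless this general speedup exists, no inverse iteration or Newton-type method improves the exponent of $L$ in the worst case. The same speedup would follow from computing $b$ bits of the spectral radius of a connected 3-uniform hypergraph in parallel time $b^{\alpha/3}$. For weakly irreducible tensors, approximating the Perron root within any fixed factor is P-complete. For this class we also prove, with no hypothesis, that comparing two entries of the Perron vector takes $\Omega(\sqrt{n/\log n})$ rounds in an algebraic model in which a linear system is solved in one round.

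**Key words.** nonnegative tensor, Perron root, Perron vector, inverse iteration, power method, hypergraph, parallel complexity

**AMS subject classifications.** 65F15, 15A69, 68Q17, 05C65

## 1. Introduction.

A third order $n$-dimensional tensor is an array $\mathcal A=(A_{ijk})$ of $n^3$ real numbers. It is nonnegative (positive) if all its entries are. For $x\in\mathbb C^n$ put

$$(\mathcal Ax^2)_i=\sum_{j,k=1}^nA_{ijk}x_jx_k,\qquad x^{[2]}=[x_1^2,\dots,x_n^2]^T.$$

DEFINITION 1.1 (see [3]). *A pair $(\lambda,x)$ with $x\ne0$ is an eigenpair of $\mathcal A$ if $\mathcal Ax^2=\lambda x^{[2]}$. The largest modulus of an eigenvalue is denoted by $\rho(\mathcal A)$.*

A nonnegative tensor is *weakly irreducible* if the digraph with an arc $i\to j$ whenever $x_j$ occurs in $(\mathcal Ax^2)_i$ is strongly connected. Such a tensor has a positive eigenvector, unique up to scaling, with eigenvalue $\rho(\mathcal A)$ [9]. These are its Perron vector and Perron root. For a hypergraph they give a centrality measure [1] and the spectral radius [4].

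In 2009, Ng, Qi, and Zhou [16] extended the power method to nonnegative tensors. In 2016, Liu, Guo, and Lin [12] combined Newton's method with Noda's inverse iteration [17] for irreducible third order tensors, and they later treated weakly irreducible tensors of any order [13]. Their Newton–Noda iteration (NNI) solves one linear system per step and converges globally and quadratically. In the experiments of [12] it needs at most 11 steps, where the power method needs up to 3033. Friedland and Gaubert [8] proved that the Perron root can be approximated in polynomial time.

These results leave open whether some method of this kind needs very few steps on *every* tensor. For matrices such methods exist. Repeated squaring accelerates the power method exponentially, and the spectral radius of a graph can be found to $b$ bits in parallel time polylogarithmic in $n$ and $b$ [2, 5]. Linear systems can also be solved in polylogarithmic parallel time [5]. A lower bound on parallel time therefore bounds the number of steps of all inverse iterations at once, however their shifts, damping parameters, and coordinates are chosen, provided that these choices are themselves fast in parallel.

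We prove such bounds for third order tensors. The first two are expressed through a statement $F(\alpha)$, defined in section 2, which says that all Boolean circuits of depth $D$ can be rebuilt with depth about $D^\alpha$ and quasi-polynomial size.

1. For positive tensors with entries in $[2^{-L},1]$, the Perron root can be found within a fixed factor $K\ge 2$ in parallel time about $L^\alpha$ if and only if $F(\alpha)$ holds (Theorem 4.3). Thus the exponent 1 of the power method is optimal unless $F(\alpha)$ holds for some $\alpha<1$.
2. Finding $b$ bits of the spectral radius of a connected 3-uniform hypergraph in parallel time about $b^{\alpha/3}$ implies $F(\alpha)$ (Theorem 4.6). Unless $F(0)$ holds, no method can guarantee doubling of the correct digits after polylogarithmically many steps.
3. For weakly irreducible tensors, approximation of the Perron root within a fixed factor is P-complete (Theorem 5.1). Comparing two entries of the Perron vector needs $\Omega(\sqrt{n/\log n})$ rounds of algebraic computation, unconditionally (Theorem 5.2).

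Several ingredients come from elsewhere. The relation between nonnegative tensors and stochastic control appears in [7]. The encoding of OR and AND by maxima and averages is due to Papadimitriou and Tsitsiklis [18]. Theorem 3.2 is an adaptation of known interactive proofs: it uses the sum-check protocol [14] in the layered form of Goldwasser, Kalai, and Rothblum [10], and Fortnow and Lund [6] earlier simulated general computations by such games with few states. The proof of Theorem 5.2 uses a counting argument in the spirit of Mulmuley [15] and the tent map, as in [20]. Our contribution is to realize these computations in the Perron problem, in particular for positive tensors and for undirected, unweighted hypergraphs.

Section 2 gives preliminaries and explains the main obstacle. Section 3 passes from circuits to networks and from networks to tensors. Section 4 treats positive tensors and hypergraphs, section 5 treats weakly irreducible tensors, and section 6 concludes.

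## 2. Preliminaries, notation, and motivation.

Vector inequalities are entrywise, $e$ is the vector of ones, and logarithms have base 2. We use the following standard facts.

THEOREM 2.1 (see [9, 19]). *Let $\mathcal A$ be a weakly irreducible nonnegative third order tensor.*

(i) *If $x>0$ and $\mathcal Ax^2\le\beta x^{[2]}$, then $\rho(\mathcal A)\le\beta$.*

(ii) *If $x\ge0$, $x\neq0$, and $\mathcal Ax^2\ge\beta x^{[2]}$, then $\rho(\mathcal A)\ge\beta$.*

(iii) *If $\mathcal A$ is symmetric, then $\rho(\mathcal A)=\max_{x\ge0,\,x\ne0}x^T(\mathcal Ax^2)/\|x\|_3^3$.*

A *circuit* consists of NOT gates and binary AND and OR gates. Its size counts gates and inputs. Its depth is the length of a longest path, and measures parallel time. We write $\operatorname{polylog}(m)$ for $O((\log m)^C)$ with some constant $C$, and call $2^{\operatorname{polylog}(m)}$ *quasi-polynomial* in $m$. Families of circuits need not be uniform.

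DEFINITION 2.2. *For $0\le\alpha<1$, $F(\alpha)$ is the following statement: every circuit of size $S$ and depth $D$ is equivalent to a circuit of size $2^{\operatorname{polylog}(S)}$ and depth $D^\alpha\operatorname{polylog}(S)$.*

The next lemma shows how strong this statement is.

LEMMA 2.3. *If $F(\alpha)$ holds for some $\alpha<1$, then for every $\eta>0$, every problem in P has circuits of quasi-polynomial size and depth $O(m^\eta)$ on inputs of length $m$.*

*Proof.* Start with circuits of size and depth $O(m^c)$, and apply $F(\alpha)$ a fixed number $j$ of times. The size remains quasi-polynomial in $m$, so the depth becomes $m^{c\alpha^j}\operatorname{polylog}(m)$. Choose $j$ with $c\alpha^j<\eta$. ∎

### 2.1. Motivation.

The equations $x_i^2=x_j^2+x_k^2$ and $x_i^2=x_jx_k$ act as OR and AND on the zero pattern of a nonnegative vector. It is therefore easy to encode a circuit in a reducible tensor.

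This encoding does not survive when zero is replaced by $2^{-L}$. The AND of $1$ and $2^{-L}$ is $2^{-L/2}$, so true and false can become indistinguishable after $\log L$ gates. Nor can the gap be amplified, since order preserving maps that are homogeneous of degree one never increase relative errors.

To simulate about $L$ gates in succession, we must average over many children, almost all of which are false when the parent is false. Polynomials over a finite field provide this redundancy.

## 3. Networks and some basic properties.

DEFINITION 3.1. *A network of height $h\ge1$ is a finite set of nodes $i$ with levels $\ell(i)\in\{0,\dots,h\}$, including a root $o$ of level $h$. Nodes of level 0 are leaves. Every other node is either a max node, with a nonempty set of children, or a mean node, with two children that may coincide. Children lie one level below their parent.*

*Given values at the leaves, the value $\operatorname{val}(i)$ of any other node is the maximum or the arithmetic mean, respectively, of the values of its children.*

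### 3.1. The network of a circuit.

THEOREM 3.2 (cf. [6, 10]). *Let $C$ be a circuit with one output, size $S\ge2$, and depth $D\ge1$. There is a network, depending only on $C$, with $N\le2^{O(\log^2S)}$ nodes and height $h=O(D\log^2S)$, that has the following property. Each input $\xi$ determines leaf values in $\{0,1\}$, each computable from $\xi$ in size $S^{O(1)}$ and depth $O(\log S)$, such that*

$$\operatorname{val}(o)=1\ \text{ if }C(\xi)=1,\qquad \operatorname{val}(o)\le\tfrac14\ \text{ if }C(\xi)=0.$$

*Proof.* Move all negations to the inputs, and write each AND, OR, and copy operation as two layers of NAND gates. This gives layers $0,\dots,2D$, each indexed by $\{0,1\}^s$, where $2\le s=O(\log S)$. The values $V_0(g)$ in layer 0 are literals or zero, and

$$V_d(g)=1-V_{d-1}(g')V_{d-1}(g''),$$

where $g',g''$ are the inputs of gate $g$ in layer $d$. The output is $V_{2D}(0)$.

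Put $J=2D(2s+1)$. Let $\mathbb F$ be the field with $q=2^r$ elements, where $r$ is minimal with $q\ge4sJ$. A tilde denotes the multilinear extension over $\mathbb F$ of a function on a Boolean cube.

We first construct functions $f_j:Z_j\to\mathbb F$ for $0\le j\le J$, with $|Z_j|\le q^{3s}$, $f_0=\widetilde V_0$, and $f_J=\widetilde V_{2D}$. For each $j\ge1$ and $z\in Z_j$ there will be a map $\gamma_{j,z}:\mathbb F\to Z_{j-1}$ and a rule $R_{j,z}$, both independent of $\xi$, such that

$$f_{j-1}\circ\gamma_{j,z}\text{ is a polynomial of degree at most }s,\qquad f_j(z)=R_{j,z}(f_{j-1}\circ\gamma_{j,z}).\tag{3.1}$$

Fix a layer $d\ge1$. Let $W(g,a,b)$ be 1 if $(a,b)=(g',g'')$ and 0 otherwise. For $z\in\mathbb F^s$ and $0\le i\le2s$, writing $(c_1,\dots,c_{2s})=(a,b)$, define

$$\psi_i(z,c_1,\dots,c_i)=\sum_{c_{i+1},\dots,c_{2s}\in\{0,1\}}\widetilde W(z,a,b)\bigl(1-\widetilde V_{d-1}(a)\widetilde V_{d-1}(b)\bigr).$$

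The function $\psi_0$ is multilinear and agrees with $V_d$ on the cube, so $\psi_0=\widetilde V_d$. In the list $f_0,f_1,\dots$ we follow $\widetilde V_{d-1}$ by $\psi_{2s},\dots,\psi_0$. For the step from $\widetilde V_{d-1}$ to $\psi_{2s}$, (3.1) holds with

$$\gamma(t)=a+t(b-a),\qquad R(\pi)=\widetilde W(z,a,b)\bigl(1-\pi(0)\pi(1)\bigr).$$

For the step from $\psi_i$ to $\psi_{i-1}$, it holds with

$$\gamma(t)=(z,c_1,\dots,c_{i-1},t),\qquad R(\pi)=\pi(0)+\pi(1),$$

because $\psi_i$ has degree at most 2 in $c_i$.

We now build the network. For $z\in Z_j$ and $v\in\mathbb F$, it has a node $(j,z,v)$ at level $j(r+1)$, which we call *true* if $f_j(z)=v$. A leaf $(0,z,v)$ has value 1 if it is true and 0 otherwise. Since $f_0(z)$ is an affine function of $\xi$ over $\mathbb F_2$, the leaf values are computable as claimed. We also include a path of dummy nodes of value 0, one at each level.

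For each $j\ge1$, $z\in Z_j$, and polynomial $\pi$ of degree at most $s$, take a complete binary tree of mean nodes, of depth $r$, that averages the $q$ nodes

$$\bigl(j-1,\gamma_{j,z}(t),\pi(t)\bigr),\qquad t\in\mathbb F.$$

The node $(j,z,v)$ is a max node. Its children are a dummy node and the tops of the trees for which $R_{j,z}(\pi)=v$. The root is $(J,0,1)$. Thus $h=J(r+1)$ and $N=q^{O(s)}$.

By induction on $j$, a true node has value 1, since $\pi=f_{j-1}\circ\gamma_{j,z}$ is available to it. Every polynomial available to a false node differs from $f_{j-1}\circ\gamma_{j,z}$ by (3.1), and so agrees with it at no more than $s$ points. By induction, a false node has value at most $js/q\le1/4$. Finally, the root is true exactly when $C(\xi)=1$. ∎

### 3.2. The tensor of a network.

For a network with $N$ nodes and leaf values in $\{0,1\}$, let $\mathcal B$ be an $N$-dimensional tensor with entries in $\{0,1\}$ such that

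$$(\mathcal Bx^2)_i=\begin{cases}\sum_{j\text{ child of }i}x_j^2&\text{if $i$ is a max node},\\ x_jx_k&\text{if $i$ is a mean node with children $j,k$},\\ \operatorname{val}(i)\,x_o^2&\text{if $i$ is a leaf}.\end{cases}\tag{3.2}$$

LEMMA 3.3. (i) *If $\operatorname{val}(o)=1$, then $\mathcal Bx^2\ge x^{[2]}$ for some nonzero $x\ge0$.*

(ii) *If $\operatorname{val}(o)\le1-\varepsilon$ with $\varepsilon>0$, and $\mu\ge1$, then some $X>0$ satisfies*

$$\mathcal BX^2\le\frac N\mu X^{[2]},\qquad 1\le X_i^2\le\mu^{h+(h+1)/\varepsilon}.$$

*Proof.* For (i), take the indicator vector of the nodes of value 1. For (ii), put

$$X_i^2=\mu^{\ell(i)+(h+1)\operatorname{val}(i)/\varepsilon}.$$

Each child $j$ of a max node $i$ has $X_j^2\le X_i^2/\mu$. At a mean node, $X_jX_k=X_i^2/\mu$. At a leaf $i$ of value 1, $X_o^2/X_i^2\le\mu^{h-(h+1)}=1/\mu$. The remaining rows vanish. ∎

## 4. Complexity analysis.

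### 4.1. Positive tensors.

Let $\mathcal P(n,L)$ be the set of $n$-dimensional third order tensors whose entries are integer multiples of $2^{-L}$ in $[2^{-L},1]$. We say that $\hat\rho$ is *within a factor $K$* of $\rho$ if $\rho/K\le\hat\rho\le K\rho$. We begin with the elementary upper bound given by the power method.

LEMMA 4.1. *On $\mathcal P(n,L)$, the Perron root can be found within a factor 2 by $O(L)$ steps of the power method, and hence by circuits of size $(nL)^{O(1)}$ and depth $L\operatorname{polylog}(nL)$.*

*Proof.* Scale the Perron vector $x$ so that its largest entry is 1. All the numbers $\rho x_i^2$ lie between $2^{-L}(e^Tx)^2$ and $(e^Tx)^2$. Hence $x\le e\le2^{L/2}x$.

The map $v\mapsto(\mathcal Av^2)^{[1/2]}$, with entrywise square roots, is order preserving and homogeneous of degree one. Its $k$th iterate $v^{(k)}$ from $e$ therefore satisfies $\rho^{k/2}x\le v^{(k)}\le2^{L/2}\rho^{k/2}x$. It follows that

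$$2^{-L/k}\rho\le\bigl(v^{(k)}_1\bigr)^{2/k}\le2^{L/k}\rho.$$

Take for $k$ a power of two in $[2L,4L]$. If each step is computed entrywise within a factor $1.01$, the estimate changes by a factor at most $1.01^2$. No subtraction occurs, so floating point numbers with $O(\log(nL))$ bits suffice. Each step, and the final root extraction, then has polylogarithmic depth. ∎

For a matrix, the corresponding $k$th iterate is obtained by $\log k$ squarings. The next theorem is the obstruction to such a shortcut for tensors.

THEOREM 4.2. *Fix an integer $K\ge2$. For every circuit $C$ as in Theorem 3.2 there are*

$$n\le2^{O(\log^2S)},\qquad L=O(D\log^4S),$$

*and tensors $\mathcal A(\xi)\in\mathcal P(n,L)$ such that*

$$\rho(\mathcal A(\xi))\ge1\ \text{ if }C(\xi)=1,\qquad\rho(\mathcal A(\xi))\le1/K\ \text{ if }C(\xi)=0.$$

*Each entry equals $1$ or $2^{-L}$ and is computable from $\xi$ in size $S^{O(1)}$ and depth $O(\log S)$.*

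*Proof.* Take the network of Theorem 3.2 and its tensor $\mathcal B$. Put

$$n=N,\qquad\mu=2KN,\qquad L=\lceil(3h+4)\log\mu\rceil,$$

and obtain $\mathcal A$ by replacing every zero entry of $\mathcal B$ by $2^{-L}$.

If $C(\xi)=1$, then $\rho(\mathcal A)\ge1$ by Lemma 3.3(i) and Theorem 2.1(ii). Otherwise take $X$ from Lemma 3.3(ii) with $\varepsilon=1/2$. Since $1\le X_i^2\le\mu^{3h+2}$,

$$\mathcal AX^2\le\Bigl(\frac N\mu+2^{-L}N^2\mu^{3h+2}\Bigr)X^{[2]}\le\Bigl(\frac N\mu+\frac{N^2}{\mu^2}\Bigr)X^{[2]}\le\frac1KX^{[2]}.$$

Theorem 2.1(i) completes the proof. ∎

We can now prove the main result.

THEOREM 4.3. *Fix $0\le\alpha<1$ and an integer $K\ge2$. The following are equivalent.*

(i) *On $\mathcal P(n,L)$, the Perron root can be found within a factor $K$ by circuits of size quasi-polynomial in $nL$ and depth $L^\alpha\operatorname{polylog}(nL)$.*

(ii) *$F(\alpha)$ holds.*

*Proof.* If (ii) holds, apply it to the circuits of Lemma 4.1.

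Suppose that (i) holds, and let $C$ have size $S$ and depth $D$. We may treat each output of $C$ separately. Form $\mathcal A(\xi)$ as in Theorem 4.2, with $2K^2$ in place of $K$, and compute the estimate $\hat\rho$ given by (i). Then $\hat\rho\ge1/K$ if $C(\xi)=1$, and $\hat\rho\le1/(2K)$ otherwise. One comparison yields $C(\xi)$. Since $\log(nL)=O(\log^2S)$, the resulting circuit has size $2^{\operatorname{polylog}(S)}$ and depth $D^\alpha\operatorname{polylog}(S)$. ∎

COROLLARY 4.4. *Assume that $F(\alpha)$ is false. Consider any iterative method whose initialization, steps, and output are computed by circuits of quasi-polynomial size and polylogarithmic depth in $nL$. It cannot find the Perron root within a fixed factor on all of $\mathcal P(n,L)$ in $L^\alpha\operatorname{polylog}(nL)$ steps.*

*Proof.* Otherwise, composing its steps would give Theorem 4.3(i). ∎

A step here may evaluate $\mathcal Ax^2$ and its Jacobian, solve linear systems, and form norms and maxima, with polynomially many bits and at polynomially many trial points. In particular, the corollary covers the NNI of [12] in such arithmetic.

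### 4.2. Hypergraphs.

The spectral radius $\rho(H)$ and the Perron vector $x>0$ of a connected 3-uniform hypergraph $H$ are determined by the equations [4]

$$\sum_{\{u,v,w\}\in H}x_vx_w=\rho(H)\,x_u^2,$$

where the sum is over the edges containing $u$. Integer weights can be removed as follows.

LEMMA 4.5. *Let $\mathcal A$ be a symmetric, weakly irreducible, $\nu$-dimensional tensor with entries in $\{0,1,\dots,W\}$. Let $H$ have the vertex set $\{1,\dots,\nu\}\times\{1,2,3\}\times\mathbb Z_W$ and the edges*

$$\{(i,1,a),(j,2,b),(k,3,c)\}\quad\text{with}\quad(a+b+c\bmod W)<A_{ijk}.$$

*Then $H$ is connected and $\rho(H)=W\rho(\mathcal A)$. If $x$ is the Perron vector of $\mathcal A$, that of $H$ has the entry $x_i$ at every vertex $(i,\cdot,\cdot)$.*

*Proof.* If $A_{ijk}\ge1$, the edges with $a+b+c\equiv0$ connect all the vertices $(i,1,\cdot)$, $(j,2,\cdot)$, $(k,3,\cdot)$. Permuting $i,j,k$ connects all vertices with first coordinate $i$, $j$, or $k$. Hence $H$ is connected.

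Each vertex $(i,1,a)$ lies in $WA_{ijk}$ edges of type $(i,j,k)$. By symmetry the same count applies in the other two parts. So the stated positive vector is an eigenvector with eigenvalue $W\rho(\mathcal A)$. ∎

Symmetry creates a new difficulty: a parent now acts on its children, and a large child can raise a small sibling. We suppress this effect by replacing each mean node with a long random walk, so that neighboring nodes have nearly equal values.

THEOREM 4.6. *Fix $0\le\alpha<1$. Suppose that, for connected 3-partite 3-uniform hypergraphs $H$ on $n$ vertices, one of the following tasks has circuits of size quasi-polynomial in $nb$ and depth $b^{\alpha/3}\operatorname{polylog}(nb)$:*

(i) *finding $\rho(H)$ with error at most $2^{-b}$;*

(ii) *finding the ratio of two given entries of the Perron vector within a factor $3/2$, given that all such ratios are at most $2^b$.*

*Then $F(\alpha)$ holds.*

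*Proof.* Start with a circuit $C$ and its network from Theorem 3.2. Put

$$P=4(h+1),\qquad T=P+4hP^2.$$

*Step 1: Subdivision.* We enlarge the set of nodes to a set of *states*.

- Replace the arc from a max node $i$ to each child by a path of $P$ arcs. The new states are max states with one child, and have level $\ell(i)-1$.
- For a mean node $i$ with children $j,k$, form a chain $\sigma_0=j,\sigma_1,\dots,\sigma_P=i,\dots,\sigma_{2P}=k$. For $0<a<2P$, $\sigma_a$ is a mean state of level $\ell(i)$ with children $\sigma_{a-1}$ and $\sigma_{a+1}$.
- Regard each leaf as a max state whose only child is itself.

Extend $\operatorname{val}$ linearly along the paths and chains. For every child $\sigma'$ of a state $\sigma$,

$$\ell(\sigma)-\ell(\sigma')\in\{0,1\},\qquad|\operatorname{val}(\sigma)-\operatorname{val}(\sigma')|\le1/P.\tag{4.1}$$

The value of a mean state is still the mean of the values of its children. At a max state, $\operatorname{val}(\sigma)\ge\operatorname{val}(\sigma')$, and the level drops by 1 if there is more than one child.

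*Step 2: The symmetric tensor.* Introduce a variable $x_0$ and variables $x_{\sigma,t}$ for all states $\sigma$ and $0\le t\le T$. Let $\nu$ be the number of variables. Then $256<T<\nu\le2^{O(\log^2S)}$.

Put $Q_{\sigma,0}=x_0^2$. For $t\ge1$, put $Q_{\sigma,t}=\sum_{\sigma'}x_{\sigma',t-1}^2$ at a max state and $Q_{\sigma,t}=x_{\sigma',t-1}x_{\sigma'',t-1}$ at a mean state, where $\sigma',\sigma''$ denote children. If $\sigma$ is a leaf of value 1 and $1\le t\le P$, multiply $Q_{\sigma,t}$ by $\nu$. For $\delta\in\{0,1\}$ define

$$\Phi_\delta(x)=\nu^{12}x_0^3+\sum_{\sigma,t}x_{\sigma,t}Q_{\sigma,t}(x)+\delta x_{o,T}^3.$$

The third derivatives of $\Phi_\delta$ form a symmetric tensor $\mathcal A_\delta$ with nonnegative integer entries at most $W=6\nu^{12}$. It is weakly irreducible, because every variable is linked through the lower layers to $x_0$.

We have $\mathcal A_\delta x^2=2\nabla\Phi_\delta(x)$. Its Perron vector $x$, scaled so that $x_0=1$, thus satisfies

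$$\nabla\Phi_\delta(x)=\lambda_\delta x^{[2]},\qquad\lambda_\delta=\tfrac12\rho(\mathcal A_\delta)=\max_{v\ge0,\,v\ne0}\frac{3\Phi_\delta(v)}{\|v\|_3^3}.\tag{4.2}$$

In the next two steps fix $\delta$ and write $\lambda=\lambda_\delta$. The equation for $x_0$ is

$$\lambda=3\nu^{12}+2\sum_\sigma x_{\sigma,0}.\tag{4.3}$$

*Step 3: An upper bound for $x$.* Put $\theta=1+1/T$, so that $\theta/\lambda\le\nu^{-12}$. Define $X>0$ by $X_0=1$ and

$$X_{\sigma,t}^2=\nu^{E(\sigma,t)}(\theta/\lambda)^{t+1},\qquad E(\sigma,t)=\min\{t,\ell(\sigma)\}+\min\{t,P\}\operatorname{val}(\sigma).$$

At a mean state, $E(\sigma,t)$ is at least the mean of the exponents $E(\sigma',t-1)$ of its children. At a max state it is at least each of them. It exceeds each by at least 1 when there are several children, and also when $Q_{\sigma,t}$ carries the factor $\nu$. Since a state has at most $\nu$ children and $E(\sigma,0)=0$, we obtain

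$$Q_{\sigma,t}(X)\le(\lambda/\theta)X_{\sigma,t}^2\qquad(0\le t\le T).\tag{4.4}$$

Next fix an index $v\ne0$, and let $u$ be an index such that $x_v$ occurs in $Q_u$. By (4.1), the exponents of a parent and a child differ by at most 3, and those of two siblings by at most 6. Therefore

$$X_u\le\nu^{3/2-6}X_v,\qquad\partial_vQ_u(X)\le\max\{2\nu,\nu^3\}X_v=\nu^3X_v.$$

There are at most $\nu$ such indices $u$, so $\sum_uX_u\partial_vQ_u(X)\le X_v^2$. The term $\delta x_{o,T}^3$ contributes at most $3X_v^2$ to the derivative. With (4.4), this gives

$$\partial_v\Phi_\delta(X)\le(\lambda/\theta+4)X_v^2<\lambda X_v^2,\tag{4.5}$$

because $\lambda-\lambda/\theta=\lambda/(T+1)>4$.

It follows that $x\le X$. Indeed, if $c=\max_vx_v/X_v>1$, the maximum is attained at some $v\neq0$, and

$$\lambda x_v^2=\partial_v\Phi_\delta(x)\le c^2\partial_v\Phi_\delta(X)<\lambda c^2X_v^2=\lambda x_v^2,$$

a contradiction.

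Since $E(\sigma,t)\le2t$, every $x_{\sigma,t}$ is at most $\nu^{-6}$. Hence $1\le\|x\|_3^3\le2$, and $\lambda\le3\nu^{12}+1$ by (4.3). With $\omega=(3\nu^{12})^{-(T+1)}$, Bernoulli's inequality gives

$$\omega/2\le\lambda^{-(T+1)}\le\omega.$$

Define $\beta>0$ by $\beta^2=\nu^{2h+2}\omega$; this number does not depend on $\xi$ or $\delta$. If $C(\xi)=0$, then $E(o,T)\le h+P/4=2h+1$. As $\theta^{T+1}\le4$, we conclude that

$$x_{o,T}\le\beta/2\qquad\text{if }C(\xi)=0.\tag{4.6}$$

*Step 4: A lower bound for $x$.* Put $y(\sigma,t)=\log_\nu(\lambda^{t+1}x_{\sigma,t}^2)$. From $\lambda x_{\sigma,t}^2\ge Q_{\sigma,t}(x)$ we see that $y(\sigma,0)\ge0$. We also see that $y(\sigma,t)$ is at least the maximum, or the mean, of $y(\sigma',t-1)$ over the children. At a leaf of value 1 it gains an additional 1 for each $1\le t\le P$. In particular, $y\ge0$ everywhere.

Suppose that $C(\xi)=1$. Walk from the root through states of value 1, choosing a child of value 1 at each max state and a uniformly random child at each mean state. A path takes $P$ steps, and leaving a chain from its midpoint takes $P^2$ steps on average. The expected time to reach a leaf is thus at most $hP^2$.

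By Markov's inequality, the walk is at a leaf of value 1 after $T-P$ steps with probability at least $3/4$. Taking expectations along the walk gives $y(o,T)\ge3P/4=3h+3$. Hence $x_{o,T}^2\ge\nu^{3h+3}\omega/2$, and

$$x_{o,T}\ge2\beta\qquad\text{if }C(\xi)=1.\tag{4.7}$$

*Step 5: Reading the output.* Let $H_\delta$ be the hypergraph obtained from $\mathcal A_\delta$ by Lemma 4.5. It has $n=18\nu^{13}$ vertices, and the presence of each edge depends on at most one leaf value. Choose

$$b=O(T\log\nu)=O(D^3\log^8S)$$

so large that $2^{-b}\le\min\{\beta^3,\omega/2\}$. Since $y\ge0$, all entries of $x$ lie in $[2^{-b},1]$. By (4.6) and (4.7), task (ii) for $H_0$ determines $C(\xi)$.

For task (i), let $x$ and $x'$ be the scaled Perron vectors for $\delta=0$ and $\delta=1$. Using each as a trial vector for the other maximum in (4.2) gives

$$\frac{3x_{o,T}^3}{\|x\|_3^3}\le\lambda_1-\lambda_0\le\frac{3(x'_{o,T})^3}{\|x'\|_3^3}.$$

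So $\rho(H_1)-\rho(H_0)=2W(\lambda_1-\lambda_0)$ is at least $24W\beta^3$ if $C(\xi)=1$, and at most $W\beta^3$ otherwise. Task (i) for $H_0$ and $H_1$ distinguishes these cases.

Either task therefore yields a circuit equivalent to $C$, of size $2^{\operatorname{polylog}(S)}$ and depth $D^\alpha\operatorname{polylog}(S)$. ∎

## 5. Weakly irreducible tensors.

The entries of the Perron vector of a weakly irreducible tensor can differ by doubly exponential factors [8]. We exploit this through a *squaring chain* of length $k$ and weight $c>0$. It consists of indices $z_1,\dots,z_k$, attached to a further index $z_{k+1}$, with rows

$$(\mathcal Ax^2)_{z_j}=c\,x_{z_1}x_{z_{j+1}},\qquad1\le j\le k.$$

For $\lambda>0$ and $x>0$, these rows equal $\lambda x_{z_j}^2$ exactly when $x_{z_j}=(\lambda/c)^{2^{j-1}-1}x_{z_1}$ for $1\le j\le k+1$. In that case

$$x_{z_1}=(c/\lambda)^{2^k-1}x_{z_{k+1}}.\tag{5.1}$$

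### 5.1. P-completeness.

THEOREM 5.1. *Fix an integer $K\ge2$. For weakly irreducible nonnegative third order tensors with rational entries, distinguishing $\rho(\mathcal A)\ge1$ from $\rho(\mathcal A)\le1/K$ is P-complete under logarithmic space reductions.*

*Proof.* By [8], the Perron root of such a tensor can be approximated within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. So the problem is in P.

Evaluating a layered circuit of binary AND and OR gates is P-complete [11]. Regard such a circuit as a network with $N$ nodes and height $h$, reading OR as max and AND as mean. By induction on the level, $\operatorname{val}(o)=1$ if the output is true, and $\operatorname{val}(o)\le1-2^{-h}$ otherwise.

Put $\mu=2KN$ and $k=2h+\mu$. Enlarge the tensor (3.2) by a squaring chain of length $k$ and weight $1/\mu$. Give $z_{k+1}$ the row $\sum_jx_j^2$, summed over the network, and add $x_{z_1}^2$ to every network row. The resulting tensor $\mathcal A$ is weakly irreducible and can be written in logarithmic space.

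If the output is true, extend the vector of Lemma 3.3(i) by zeros to obtain $\rho(\mathcal A)\ge1$.

Otherwise take $X$ from Lemma 3.3(ii), so that $1\le X_i^2\le Y=\mu^{h+(h+1)2^h}$. Put $X_{z_{k+1}}^2=\mu Y$, and extend $X$ along the chain with $\lambda=2/\mu$. By (5.1) and the choice of $k$,

$$X_{z_1}^2=2^{2-2^{k+1}}\mu Y\le1/\mu.$$

Thus $\mathcal AX^2\le(2N/\mu)X^{[2]}$, and $\rho(\mathcal A)\le1/K$. ∎

### 5.2. An unconditional bound.

Consider algorithms with at most $\Delta$ real registers, which initially contain the entries of the tensor and constants. In one *round*, an algorithm may do one of the following:

- replace all registers by rational functions of them with a common nonzero denominator, where numerators and denominator have degree at most $\Delta$;
- replace one nonnegative register by its square root;
- inspect the signs of all registers.

The choice of each round, and the final answer, may depend arbitrarily on the signs seen so far. For a suitable $\Delta=n^{O(1)}$, Cramer's rule solves a linear system in one round, and a step of the NNI of [12] takes $O(1)$ rounds.

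THEOREM 5.2. *For each $k\ge1$ there are weakly irreducible third order tensors $\mathcal A(t)$, $1/16\le t\le16$, of dimension $n=\Theta(k)$ and with entries in $\{0,1,2,t\}$, and indices $p,q$, with the following property. Suppose that an algorithm stops within $R$ rounds on every $\mathcal A(t)$ and distinguishes $x_p\ge2x_q$ from $x_q\ge2x_p$ for the Perron vector $x$. Then*

$$R(R+2)\log(\Delta+1)\ge k.$$

*In particular, $R=\Omega(\sqrt{n/\log n})$ when $\Delta=n^{O(1)}$.*

*Proof.* Take three squaring chains of length $4k$, with weights $t$, $1$, and $2$, attached to one common index. The row of that index is the sum of the squares of all variables. The first indices of the chains are denoted by $p_0$, $q_0=b_0$, and $a_0$, respectively, and serve as the leaves of a network.

The network has $k$ stages. Identifying nodes with their values, stage $j+1$ computes

$$p_{j+1}=\tfrac12\bigl(\max\{p_j,q_j\}+b_j\bigr),\qquad q_{j+1}=\tfrac12\bigl(\tfrac12(p_j+q_j)+a_j\bigr),$$

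$$a_{j+1}=\tfrac18(a_j+7b_j),\qquad b_{j+1}=b_j.$$

Each stage takes three levels and $O(1)$ nodes, with max nodes of one child used for copying. Give the nonleaf nodes the rows in (3.2), and let $p,q$ be the nodes $p_k,q_k$. Every index has a path to the common index, so the tensor is weakly irreducible.

Let $(\lambda,x)$ be its Perron pair, and assign to each leaf $i$ the value $\log x_i$. With $M=2^{4k}-1$, (5.1) gives $p_0-q_0=M\log t$ and $a_0-b_0=M$. Hence $a_j-b_j=8^{-j}M$, and the numbers $\zeta_j=(p_j-q_j)/(4\cdot8^{-j}M)$ satisfy

$$\zeta_0=\tfrac14\log t\in[-1,1],\qquad\zeta_{j+1}=2|\zeta_j|-1.$$

Thus $\zeta_k$ takes the values $1$ and $-1$ alternately at $2^k+1$ values of $t$.

Every max node has at most two children. Induction on the level therefore gives

$$0\le\log x_i+\tfrac12\ell(i)\log\lambda-\operatorname{val}(i)\le\tfrac12\ell(i).$$

So $\log(x_p/x_q)$ differs from $4\cdot8^{-k}M\zeta_k$ by at most $3k/2$. Since $4\cdot8^{-k}M\ge2^{k+1}\ge3k/2+1$, the correct answer alternates at these $2^k+1$ points.

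We claim that after $j$ rounds, $[1/16,16]$ is partitioned into points and open intervals on each of which the algorithm has seen the same signs. Moreover, on each open interval, the vector consisting of $t$ and the registers is analytic in $t$ and lies on an irreducible algebraic curve of degree $d\le(\Delta+1)^j$.

Initially this curve is a line. By Bézout's theorem, each register either vanishes identically on an interval or has at most $d$ zeros there. Before each round, split every interval at all these isolated zeros. This produces at most $2\Delta d+1$ pieces, on each of which signs are constant and square roots are analytic. A rational round multiplies the degree by at most $\Delta+1$, and a square root by at most 2, again by Bézout's theorem. An analytic arc lies on a single irreducible component, so the claim follows.

The open interval $(1/16,16)$ is thus split into at most $(2\Delta(\Delta+1)^R+1)^R$ pieces, and the answer is constant on each. Necessarily $R\ge1$ and $\Delta\ge2$. Including the two endpoints, there are at most $(\Delta+1)^{R(R+2)}$ pieces. At least $2^k+1$ are needed, which proves the theorem. ∎

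## 6. Conclusion.

The Perron problem for positive third order tensors with $L$-bit entries captures general computations of depth about $L$. Unless all such computations admit a polynomial parallel speedup, linear solves cannot improve the worst-case exponent of the power method in reaching the first correct digit. Under the same hypothesis, the polylogarithmic parallel algorithms for the spectral radius of a graph have no high-precision counterpart for 3-uniform hypergraphs. These are worst-case statements, and they are consistent with the fast convergence of the NNI observed in [12].

The reductions in section 4 produce instances of quasi-polynomial dimension, so we have proved P-completeness only in the weakly irreducible case. We leave open whether the dimension can be made polynomial for positive tensors and hypergraphs, and what the best exponent of $b$ in Theorem 4.6 is.
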